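\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the Kuhn-Tucker property\\ for positive autoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finesso and Spreij studied a multiplicative algorithm that approximates a nonnegative signal, in I-divergence, by the autoconvolution of another one. Their main result is that the limit points of the algorithm are Kuhn-Tucker points. We give a short self-contained proof, valid for all nonzero nonnegative data and all strictly positive starting points. It shows that the iterates converge, as they conjectured, after which the Kuhn-Tucker conditions take a few lines. The tools are Jensen's inequality, the change of variables formula and a dimension count for polynomials. Neither Pythagorean identities nor the {\L}ojasiewicz inequality are needed.

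\medskip\noindent
\textsl{Keywords:} autoconvolution, I-divergence, multiplicative algorithm, Kuhn-Tucker point

\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 90C26
\end{abstract}

\section{Introduction}

Inverse problems with nonnegative unknowns are often treated by minimizing an I-divergence with a multiplicative algorithm. Such algorithms respect the constraints automatically, but they may have fixed points on the boundary that violate the Kuhn-Tucker conditions. The delicate part of their analysis is to show that the iterates do not accumulate at these points. For convex criteria there are classical results, see \cite{cover,vardi}. The subject of this paper is the nonconvex problem of fitting an \emph{autoconvolution} $x*x$ to data $y$.

Multiplicative algorithms for this problem were studied by Choi and Lanterman \cite{choi} and by Finesso and Spreij \cite{fs}. The main result of the latter paper, Proposition~4.8, asserts that every limit point of the iterates is a Kuhn-Tucker point. Convergence is left there as a conjecture. The argument passes through two partial minimization problems for matrices, their Pythagorean identities, Pinsker's inequality, and a case analysis of the times at which a partial derivative changes sign. In the last of these cases the argument, as written, covers only some of the limit points, see Remark~\ref{remark:gap}.

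Another route is known for related algorithms. Descent methods for analytic functions can be shown to converge by means of the {\L}ojasiewicz gradient inequality \cite{loj,absil}. Salek and Hayashi \cite[Theorem~2.4]{salek} apply it in square root coordinates to a multiplicative algorithm for wiretap channels, and then deduce the boundary conditions from convergence. On this route the difficulty sits in the inequality, whose usual proofs rest on semianalytic or o-minimal geometry \cite{loj,kurdyka}, or on resolution of singularities \cite{feehan}. Some structure beyond smoothness has to be expected, since related dynamics with a $C^\infty$ objective can stay away from the Kuhn-Tucker points forever \cite{ftrl}.

The purpose of this paper is to prove the result of \cite{fs} with none of this apparatus. From the algorithm we need one descent inequality. From the criterion we need only that its sublevel sets are compact and that its gradient is a rational function. Two estimates of a single integral then show that the steps are summable. The outcome is Theorem~\ref{theorem:kt}, which contains both the Kuhn-Tucker property and the conjectured convergence.

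Several of the techniques are borrowed. The descent inequality is the usual Jensen argument for EM algorithms \cite{dlr}, and it also follows from Proposition~4.3 and Lemma~4.4 of \cite{fs}. The use of square roots and the concluding step are as in \cite{salek}. The idea of following the points of a level set where the gradient is smallest, the \emph{talweg}, comes from Kurdyka \cite{kurdyka} and from D'Acunto and Kurdyka \cite{dk}, who bound the length of the talweg of a polynomial by counting intersections; see also \cite{bdlm}. Integration over the centre of a quadratic penalty is familiar from the Alexandrov-Bakelman-Pucci method, see \cite{savin}. Our contribution is the proof of Proposition~\ref{prop:sum}, a statement that one would otherwise derive from the {\L}ojasiewicz inequality. It replaces the talweg by an unconstrained minimization, so that no curve has to be selected and no genericity argument is required.

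The paper is organized as follows. Section~\ref{section:problem} recalls the problem. Section~\ref{section:sum} proves the summability result for functions with rational gradient. In Section~\ref{section:algo} we state the algorithm, prove the theorem, and comment on its hypothesis and on the earlier proof.

\section{Problem statement and initial results}\label{section:problem}

Fix a nonzero data vector $y=(y_0,\dots,y_{2m})\in\rr^{2m+1}_+$ and let $c=(\sum_i y_i)^{1/2}$. For $x=(x_0,\dots,x_m)$ write $(x*x)_i=\sum_{j+\ell=i}x_jx_\ell$, where $j$ and $\ell$ range over $0,\dots,m$. The expressions $y_i/q$ and $y_i\log(y_i/q)$ are read as zero if $y_i=0$, and as $\infty$ if $y_i>0=q$. The Euclidean norm is denoted by $|\cdot|$.

\begin{problem}\label{problem}
Minimize over $x\in\rr^{m+1}_+$ the I-divergence
\begin{equation}\label{eq:cost}
\ii(x)=\sum_{i=0}^{2m}\Big(y_i\log\frac{y_i}{(x*x)_i}-y_i+(x*x)_i\Big).
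\end{equation}
\end{problem}

The criterion is finite exactly on the set
\[
\dd=\{x\in\rr^{m+1}_+:\ (x*x)_i>0\text{ whenever }y_i>0\},
\]
and \eqref{eq:cost} defines a smooth function on a neighbourhood of $\dd$. Since $\sum_i(x*x)_i=(\sum_jx_j)^2$, its partial derivatives are
\begin{equation}\label{eq:grad}
\nabla_j\ii(x)=2\sum_{\ell=0}^m x_\ell-2c\,r_j(x),
\qquad\text{where}\quad
r_j(x)=\frac1c\sum_{\ell=0}^m\frac{x_\ell\,y_{j+\ell}}{(x*x)_{j+\ell}}.
\end{equation}
A point $x\in\dd$ is a \emph{Kuhn-Tucker point} of Problem~\ref{problem} if $x_j\nabla_j\ii(x)=0$ and $\nabla_j\ii(x)\ge0$ for all $j$.

\begin{lemma}\label{lemma:compact}
The sublevel sets $\{x\in\dd:\ii(x)\le b\}$ are compact.
\end{lemma}

\begin{proof}
The summands in \eqref{eq:cost} are nonnegative, so on this set each is at most $b$. This bounds every $(x*x)_i$ from above, and away from zero if $y_i>0$. As $x_j^2\le(x*x)_{2j}$, the set lies in a compact subset of $\dd$, on which $\ii$ is continuous.
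\end{proof}

\section{Counting preimages and summing gradients}\label{section:sum}

Let $V\subset\rr^k$ be open and let $\Phi:V\to\rr^k$ be a $C^1$ map with Jacobian determinant $J\Phi$. We use the change of variables formula in the form that allows multiple preimages \cite[3.2.5]{federer}: for a Borel set $E\subset V$ and a Borel function $w\ge0$,
\begin{equation}\label{eq:cv}
\int_E w\,|J\Phi|=\int_{\rr^k}\ \sum_{z\in E:\,\Phi(z)=b}w(z)\ db.
\end{equation}
For rational maps the number of preimages is controlled by the next lemma. It is the classical easy case of B\'ezout's inequality, and we include a standard dimension count that proves it.

\begin{lemma}\label{lemma:count}
Let the components of $\Phi$ be quotients of polynomials of degree at most $d$, with denominators that do not vanish on $V$. Then every $b\in\rr^k$ has at most $d^k$ preimages at which $J\Phi\ne0$.
\end{lemma}

\begin{proof}
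Let $z_1,\dots,z_N$ be distinct such preimages. Clearing denominators in $\Phi-b$ gives a polynomial map $f$ of degree at most $d$, with $f(z_i)=0$ and with invertible derivatives $f'(z_i)$. Choose polynomials $e_1,\dots,e_N$ with $e_i(z_j)=\delta_{ij}$, and let $d_0$ bound their degrees.

The linear map $(q_1,\dots,q_N)\mapsto\sum_ie_i\cdot(q_i\circ f)$ on $N$-tuples of polynomials is injective. Indeed, suppose that the lowest degree of a monomial in any of the $q_i$ is $\nu$, and that, say, $q_1$ has a nonzero homogeneous part $q$ of this degree. At $z_1+h$ the sum equals $q(f'(z_1)h)+O(|h|^{\nu+1})$, so it is not the zero polynomial.

Restricting to $q_i$ of degree at most $L$ and comparing dimensions, we get $N\binom{L+k}{k}\le\binom{d_0+dL+k}{k}$. Letting $L\to\infty$ gives $N\le d^k$.
\end{proof}

\begin{proposition}\label{prop:sum}
Let $U\subset\rr^n$ be open and let $F:U\to\rr$ be a smooth function with compact sublevel sets. Suppose that its partial derivatives are rational functions whose denominators do not vanish on $U$. If the points $u^1,u^2,\ldots\in U$ satisfy, for some $\kappa>0$,
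\begin{equation}\label{eq:decrease}
F(u^t)-F(u^{t+1})\ge\kappa\,|\nabla F(u^t)|^2,\qquad t\ge1,
\end{equation}
then $\sum_t|\nabla F(u^t)|<\infty$.
\end{proposition}

The idea is that step $t$ uses up an interval of values $s$ of $F$ of length $\kappa|\nabla F(u^t)|^2$, so the sum resembles $\int ds/|\nabla F|$. We attach to each $s$ a point $u$ at which $F$ is close to $s$ and the gradient is small. When the variable is changed from $s$ to $u$, the chain rule cancels the denominator.

\begin{proof}
Put $g_t=|\nabla F(u^t)|$. The $u^t$ lie in one sublevel set, so $(u^t)$ and $(g_t)$ are bounded. By \eqref{eq:decrease} the open intervals $S_t=(F(u^t)-\kappa g_t^2,\,F(u^t))$ are disjoint. Let $A=[0,1]^n$, fix $\eps\in(0,1]$, and define on $U\times\rr$
\[
H(u,v)=|\nabla F(u)|^4+v^2+\eps .
\]
The constants $C$, $R$, $N$ below depend only on $F$, $\kappa$ and the sequence $(u^t)$. In particular they do not depend on $\eps$.

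\smallskip\noindent
\emph{Lower bound.} For $a\in A$ and $s\in S_t$ consider
\[
\varphi(u)=e^{|u-a|^2}H(u,F(u)-s),\qquad u\in U.
\]
Since $\varphi\ge(F-s)^2$, this function has compact sublevel sets. Let $u$ be a minimizer and put $v=F(u)-s$. Comparison with $u^t$, where $|F(u^t)-s|\le\kappa g_t^2$, gives
\begin{equation}\label{eq:small}
H(u,v)\le\varphi(u)\le\varphi(u^t)\le C(g_t^4+\eps).
\end{equation}
Hence $v$ is bounded and $F(u)=s+v\le F(u^1)+v$ is bounded above, so that $(u,v)$ lies in a fixed cube $[-R,R]^{n+1}$. The equation $\nabla\log\varphi(u)=0$ reads $a=\Psi(u,v)$, where
\[
\Psi(u,v):=u+\frac{\nabla\big(|\nabla F|^4\big)(u)+2v\,\nabla F(u)}{2H(u,v)}.
\]
Define $\Phi(u,v)=(\Psi(u,v),\,F(u)-v)$ on $U\times\rr$, and $E=\Psi^{-1}(A)\cap[-R,R]^{n+1}$. We have shown that every $(a,s)\in A\times S_t$ has a preimage under $\Phi$ that lies in $E$ and satisfies \eqref{eq:small}. The sets $A\times S_t$ are disjoint and have volume $\kappa g_t^2$, so \eqref{eq:cv} yields
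\begin{equation}\label{eq:lower}
\int_EH^{-1/4}\,|J\Phi|\ \ge\ \kappa\,C^{-1/4}\sum_t\frac{g_t^2}{(g_t^4+\eps)^{1/4}}.
\end{equation}

\smallskip\noindent
\emph{Upper bound.} Let $\Phi_0=(\Psi,v)$ and $\Phi_j=(\Psi,u_j)$ for $j=1,\dots,n$. A determinant is linear in its last row, so $J\Phi=\sum_{j=1}^n\nabla_jF\cdot J\Phi_j-J\Phi_0$. Both $|\nabla_jF|$ and $|v|^{1/2}$ are at most $H^{1/4}$. Therefore, off the null set $\{v=0\}$,
\[
H^{-1/4}\,|J\Phi|\le\sum_{j=1}^n|J\Phi_j|+|v|^{-1/2}\,|J\Phi_0|.
\]
The maps $\Phi_0,\dots,\Phi_n$ are rational, with denominators that do not vanish on $U\times\rr$, and $\eps$ enters only through their coefficients. By Lemma~\ref{lemma:count}, each $\Phi_j$ is at most $N$-to-one on $E\cap\{J\Phi_j\ne0\}$, and it maps this set into $A\times[-R,R]$. Applying \eqref{eq:cv} to each $\Phi_j$ on this set, we obtain
\begin{equation}\label{eq:upper}
\int_EH^{-1/4}\,|J\Phi|\ \le\ 2nNR+N\int_{-R}^R|v|^{-1/2}\,dv\ =\ N\big(2nR+4\sqrt R\,\big).
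\end{equation}
As $\eps\downarrow0$, the sum in \eqref{eq:lower} increases to $\sum_tg_t$, which is finite by \eqref{eq:upper}.
\end{proof}

\section{The algorithm}\label{section:algo}

\subsection{Statement of the algorithm, basic properties}

With $r_j$ as in \eqref{eq:grad}, Algorithm~4.1 of \cite{fs} takes the following form.

\begin{algorithm}\label{algorithm}
Given $x^0\in\dd$, for instance any strictly positive vector, set
\begin{equation}\label{eq:algo}
x^{t+1}_j=x^t_j\,r_j(x^t),\qquad j=0,\dots,m,\quad t\ge0.
\end{equation}
\end{algorithm}

\begin{lemma}\label{lemma:descent}
All iterates belong to $\dd$. For $t\ge1$ they satisfy $\sum_jx^t_j=c$ and
\begin{equation}\label{eq:descent}
\ii(x^t)-\ii(x^{t+1})\ge2c\sum_{j=0}^m\Big(\sqrt{x^{t+1}_j}-\sqrt{x^t_j}\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x=x^t\in\dd$, and write $x^+=x^{t+1}$, $r_j=r_j(x)$ and $p_{j\ell}=x_jx_\ell\,y_{j+\ell}/(x*x)_{j+\ell}$. Then
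\[
p_{j\ell}=p_{\ell j},\qquad\sum_\ell p_{j\ell}=c\,x^+_j,\qquad\sum_{j+\ell=i}p_{j\ell}=y_i.
\]
Summing all the $p_{j\ell}$ gives $\sum_jx_j^+=c$. Moreover $p_{j\ell}>0$ implies $x_j^+x_\ell^+>0$, so $x^+\in\dd$. For $y_i>0$, Jensen's inequality gives
\[
y_i\log\frac{(x^+*x^+)_i}{(x*x)_i}
=y_i\log\sum_{j+\ell=i}\frac{p_{j\ell}}{y_i}\,r_jr_\ell
\ge\sum_{j+\ell=i}p_{j\ell}\,(\log r_j+\log r_\ell),
\]
where terms with $p_{j\ell}=0$ are omitted. If $t\ge1$, both $x$ and $x^+$ have sum $c$, and summation over $i$ yields
\[
\ii(x)-\ii(x^+)\ge2c\sum_jx_j\,r_j\log r_j.
\]
To get \eqref{eq:descent}, use $r\log r\ge2r-2\sqrt r=(r-1)+(\sqrt r-1)^2$ for $r\ge0$, together with $\sum_jx_j(r_j-1)=0$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{theorem:kt}
For every $x^0\in\dd$ the iterates of Algorithm~\ref{algorithm} converge to a point $x^\infty\in\dd$. It satisfies $x_j^\infty\nabla_j\ii(x^\infty)=0$ for all $j$, and $\nabla_j\ii(x^\infty)\ge0$ for all $j$ with $x^0_j>0$. In particular, if $x^0$ is strictly positive, then $(x^t)$ has exactly one limit point, and it is a Kuhn-Tucker point of Problem~\ref{problem}.
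\end{theorem}

\begin{proof}
Let $F(u)=\ii(u_0^2,\dots,u_m^2)$, defined on the open set $U$ of all $u\in\rr^{m+1}$ with $(u_0^2,\dots,u_m^2)\in\dd$. By Lemma~\ref{lemma:compact} its sublevel sets are compact. By \eqref{eq:grad} its partial derivatives are rational, with denominators that do not vanish on $U$. Put $u^t_j=(x_j^t)^{1/2}$. For $t\ge1$, Equations \eqref{eq:grad} and \eqref{eq:algo} give
\[
\nabla_jF(u^t)=4c\,u_j^t\big(1-r_j(x^t)\big)=-4c\Big(1+\sqrt{r_j(x^t)}\Big)\big(u_j^{t+1}-u_j^t\big).
\]
By \eqref{eq:descent} the iterates stay in a compact sublevel set of $\ii$, on which the $r_j$ are bounded. Hence, for some constant $M$,
\[
4c\,|u^{t+1}-u^t|\le|\nabla F(u^t)|\le M\,|u^{t+1}-u^t|.
\]
The second inequality and \eqref{eq:descent} give \eqref{eq:decrease} with $\kappa=2c/M^2$. Proposition~\ref{prop:sum} and the first inequality then give $\sum_t|u^{t+1}-u^t|<\infty$. Thus $x^t$ converges to a point $x^\infty$ of that sublevel set.

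Since $\sum_jx_j^\infty=c$, we have $\nabla_j\ii(x^\infty)=2c\,(1-r_j(x^\infty))$. Passing to the limit in \eqref{eq:algo} shows that $x_j^\infty\nabla_j\ii(x^\infty)=0$. Finally, suppose that $x_j^0>0$ and $r_j(x^\infty)>1$. Then $x_\ell^\infty y_{j+\ell}>0$ for some $\ell$. A coordinate that vanishes stays zero, so $x_\ell^t>0$ for all $t$. It follows that $r_j(x^t)>0$, and hence $x_j^t>0$, for all $t$. But $x_j^{t+1}/x_j^t\to r_j(x^\infty)>1$ now forces $x_j^t\to\infty$, a contradiction.
\end{proof}

\subsection{Further considerations}

Strict positivity of $x^0$ is not mentioned in the statement of \cite[Proposition~4.8]{fs}, but it is used in the proof, and it cannot be dropped.

\begin{example}
Take $m=2$, $y=(6,0,3,0,0)$ and $x^0=(2,1,0)$. Then $c=3$, $x^0*x^0=(4,4,1,0,0)$ and $(r_0,r_1,r_2)(x^0)=(1,1,2)$. So $x^0\in\dd$ is a fixed point of the algorithm, while $\nabla_2\ii(x^0)=-6$.
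\end{example}

\begin{remark}\label{remark:gap}
We explain why our proof goes through convergence. The last case in the proof of \cite[Proposition~4.8]{fs} is the one in which $\nabla_j\ii(x^t)$ changes sign infinitely often. The argument there establishes $\nabla_j\ii\ge0$ at limit points taken along the local minima of $t\mapsto x_j^t$. The same is then concluded for every limit point with $x_j^\infty=0$, although such a point might be approached only at other times.

That this step needs justification is seen from the scalar recursion $\xi_{t+1}=\xi_t\rho_t$, with $\xi_0=1$ and $\rho_t=\exp(2\sin\sqrt t-1)$, where $\xi_t$ and $\rho_t$ play the roles of $x_j^t$ and $r_j(x^t)$. Here $\log\xi_t=-t+O(\sqrt t)$ and $\rho_{t+1}-\rho_t\to0$, and $\rho_t\to1$ along the local minima of $\xi_t$. Nevertheless $(0,e)$ is a limit point of $(\xi_t,\rho_t)$. Theorem~\ref{theorem:kt} shows that Algorithm~\ref{algorithm} cannot behave in this way.
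\end{remark}

\end{document}
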